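# Limits of Multi-agent Robust Consensus: Sharp Convergence Exponents and Application

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how slow, and how sensitive to noise, continuous-time consensus can be on a switching network of $N$ agents. Suppose that the weights lie between fixed constants $0<\underline a\le\bar a$ and that the connectivity window $T$ exceeds the dwell time. Then the worst-case convergence time and disturbance gain are $\exp(\bar aTN^2/2+O(N))$ for uniformly quasi-strongly connected graphs, and $\exp(\bar aTN^2/8+O(N))$ for uniformly strongly connected graphs. Two alternating graphs with equal constant weights attain each exponent, and the exponents are also found under every in-degree bound $\Delta\ge2$. For such weights, this settles a question raised by Shi and Johansson. An exponent of order $N^2$ persists even when no simple path in the joint graph has more than four arcs. Finally, if only integrals of the weights are bounded, the worst case is $\exp(\Theta(N^2))$ even for bidirectional graphs that are connected at every instant. With pointwise bounds, the same graphs need only $\exp(O(N))$.

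**Keywords:** Multi-agent systems, Robust consensus, Joint connection, Convergence time, Lower bounds

## 1 Introduction

Agreement through local averaging is a basic mechanism in the coordination of multi-agent networks [2, 3, 4]. Its qualitative behavior on switching graphs is well understood. Under standard assumptions on the weights, consensus is uniform when the union of the graphs over every window of a fixed length has a root [5, 6]. Such a graph is called uniformly quasi-strongly connected (UQSC). It is uniformly strongly connected (USC) if these unions are strongly connected.

Shi and Johansson [1] showed that UQSC also characterizes robustness against bounded disturbances, assuming a dwell time and integral bounds on the weights. Their estimate of the convergence time is $\exp(O(d_0^2N^2))$ for UQSC graphs, where $d_0$ is the length of a longest simple path in the joint graph. For USC graphs it is $\exp(O(N^3))$, and for bidirectional graphs it is $\exp(O(d_0N))$ connected periods. In their Remark 3 they predict that sharper bounds exist. They also point out that USC graphs ought to be faster than UQSC graphs, although their estimates do not show this.

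Convergence times are better understood in discrete time. They are polynomial for doubly stochastic weights [7], and can be exponential for equal-neighbor weights [8, 9, 10]. Chazelle [12] gave sharp bounds for bidirectional systems in terms of the smallest positive weight $\varrho$. Charron-Bost, Függer and Nowak [11] proved an $O(N\varrho^{-N})$ bound for rooted graphs. Their argument, applied to a sampled continuous-time system, already gives $\exp(O(N^2))$. In continuous time, Ancona, Bentaibi and Rossi [13] obtained a bound that reads $\exp(O(dN))$ in our scaling, provided that one fixed rooted graph of depth $d$ recurs in every window. These results do not tell whether the exponent $N^2$ can occur when every arc carries a weight of constant size. We know of no earlier lower bound of that order for this model.

The aim of this paper is to find how far the estimates of [1] can be improved. For pointwise bounded weights and a window longer than the dwell time, we determine the logarithm of the worst-case convergence time up to $O(N)$. Up to a factor $e^{O(N)}$, the USC worst case is the fourth root of the UQSC worst case. We then show that a bounded $d_0$ does not remove the exponent $N^2$.

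Lastly, we show that the integral weights rule of [1] removes the advantage of bidirectional communication, as far as the order of the exponent is concerned. Reciprocity is known to guarantee convergence, whether it holds at each instant [14] or on average over intervals of bounded interaction [15]. In our example, the two directions of every edge have exactly the same integral over every period, and convergence still takes time $\exp(\Omega(N^2))$.

Section 2 collects preliminaries, and Section 3 states the problem and the results. Sections 4 and 5 treat directed and bidirectional graphs. Section 6 applies the results to disturbance gains and $\epsilon$-convergence times, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Directed Graphs

Graphs have node set $\mathcal V=\{1,\dots,N\}$ and no loops. If $(j,i)$ is an arc, then $j$ is a *neighbor* of $i$, and we say that $i$ *listens to* $j$. This arc *enters* a set $U$ if $j\notin U$ and $i\in U$.

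A graph is *quasi-strongly connected* if some node, called a *center*, has a path to every node. It is *strongly connected* if every node is a center. It is *bidirectional* if the reverse of every arc is an arc, and a pair of opposite arcs is then called an *edge*. As in [1], the *generalized diameter* is the largest number of arcs in a simple path.

### 2.2 Barriers

Consider $\dot x_i=\sum_jb_{ij}(t)(x_j-x_i)$ with locally integrable $b_{ij}\ge0$. Its transition matrices are stochastic. Hence $\max_ix_i$ is nonincreasing, $\min_ix_i$ is nondecreasing, and $1-x$ is a solution whenever $x$ is. We use the standard comparison principle.

**Lemma 1.** *Let $x$ be a solution on $[t_1,t_2]$, let $S\subseteq\mathcal V$, and let $z$ be absolutely continuous with $z(t_1)\ge x(t_1)$. Suppose that $z_j\ge x_j$ on $[t_1,t_2]$ for $j\notin S$, and that almost everywhere*
$$\dot z_i\ge\sum_jb_{ij}(t)(z_j-z_i),\qquad i\in S.$$
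*Then $z\ge x$ on $[t_1,t_2]$. The same holds with all these inequalities reversed.*

*Proof.* On $S$, the difference $z-x$ solves a linear system with nonnegative off-diagonal coefficients, nonnegative input and nonnegative initial value. $\square$

We call such a function $z$ a *barrier*.

*Notations:* $|\cdot|$ is the maximum norm, $\|w\|_\infty$ is the essential supremum of $|w(t)|$, and $\mathcal H(x)=\max_ix_i-\min_ix_i$. Logarithms are natural.

## 3 Problem Statement and Main Results

### 3.1 Network, Dynamics and Assumptions

A *network* consists of a right-continuous, piecewise constant graph $\mathcal G_{\sigma(t)}$, $t\ge0$, and positive, piecewise continuous weights $a_{ij}(t)$. With $\mathcal N_i(\sigma(t))$ the set of neighbors of $i$, the agents obey
$$\dot x_i=\sum_{j\in\mathcal N_i(\sigma(t))}a_{ij}(t)(x_j-x_i)+w_i(t).\tag{1}$$
The disturbance $w$ is bounded and continuous almost everywhere. We write $\Phi(t,s)$ for the transition matrix. The first two assumptions are those of [1].

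**A1.** *(Dwell Time)* Switching instants are at least $\tau_D>0$ apart.

**A2.** *(Integral Weights)* $0<a_*\le\int_t^{t+\tau_D}a_{ij}(s)\,ds\le a^*$ for all $t$.

We also consider the following special case of A2, where $\underline a=a_*/\tau_D$ and $\bar a=a^*/\tau_D$.

**A2′.** *(Bounded Weights)* $\underline a\le a_{ij}(t)\le\bar a$ for all $t$.

**A3.** *(Degree)* At each time, each node has at most $\Delta$ neighbors, where $2\le\Delta\le N-1$.

A1 and A3 are assumed throughout. Taking $\Delta=N-1$ makes A3 vacuous.

Let $\mathcal G([t_1,t_2))$ be the union of the graphs over $[t_1,t_2)$, and fix $T>0$. The network is *UQSC* if $\mathcal G([t,t+T))$ is quasi-strongly connected for every $t\ge0$. It is *USC* if all these graphs are strongly connected. The generalized diameter of $\mathcal G([0,\infty))$ is denoted by $d_0$.

All constants, including those in $O(\cdot)$, may depend on $a_*,a^*,\tau_D$ and $T$, but not on $N$ or $\Delta$.

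### 3.2 The Worst-Case Problem

The $\epsilon$-convergence time of a network is
$$\mathcal T(\epsilon)=\inf\big\{t\ge0:\ \mathcal H(\Phi(s+t,s)x)\le\epsilon\,\mathcal H(x)\ \text{ for all } s\ge0,\ x\in\mathbb R^N\big\}.$$
Its *half-life* is $\mathcal T=\mathcal T(1/2)$. Its *disturbance gain* $\Gamma$ is the supremum of $\mathcal H(x(t))$ over $t\ge s\ge0$ and over solutions of (1) with $x(s)=0$ and $\|w\|_\infty\le1$.

We ask how large these quantities can be. The results are stated for $\mathcal T$, and Section 6 transfers them to $\Gamma$ and $\mathcal T(\epsilon)$. Until then, $w\equiv0$.

### 3.3 Main Results

Put
$$F_\Delta(n)=\sum_{k=1}^n\min\{k,\Delta\}.$$

**Theorem 1.** *Let $T>\tau_D$. Over the networks that satisfy A2′,*
$$\sup_{\rm UQSC}\log\mathcal T=\bar aT\,F_\Delta(N)+O(N),\qquad \sup_{\rm USC}\log\mathcal T=\bar aT\,F_\Delta(\lfloor N/2\rfloor)+O(N).$$
*Each lower bound is attained by two alternating graphs with all weights equal to $\bar a$.*

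For $\Delta=N-1$, the leading terms are $\bar aTN^2/2$ and $\bar aTN^2/8$. For $1\ll\Delta\ll N$, they are $\bar aTN\Delta$ and $\bar aTN\Delta/2$. They depend on neither the lower weight bound nor the dwell time.

Half of each unrestricted exponent survives when all paths are short.

**Theorem 2.** *Let $T>\tau_D$, $N\ge11$ and $\Delta=N-1$. With all weights equal to $\bar a$, there exist*

*(i) a UQSC network with $d_0\le4$ and $\log\mathcal T\ge\bar aTN^2/4-O(N)$;*

*(ii) a USC network with $d_0\le10$ and $\log\mathcal T\ge\bar aTN^2/16-O(N)$.*

Thus the power $N^2$ in the estimate $\exp(O(d_0^2N^2))$ of [1] cannot be lowered. Also, the bound $\exp(O(dN))$ of [13] does not extend to spanning trees that change from window to window.

The last result concerns the integral weights rule.

**Theorem 3.** *Let $T>0$ be arbitrary.*

*(i) Under A2, every UQSC network has $\log\mathcal T\le O(N\Delta)$.*

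*(ii) There are constants $c,\Delta_0>0$ such that, for $\Delta_0\le\Delta\le N-1$, some network satisfying A2 has $\log\mathcal T\ge cN\Delta$. Its graph is bidirectional and connected at every instant. All its weights are $\tau_D$-periodic, with the same integral $a^*$ over a period.*

*(iii) Under A2′, every bidirectional USC network has $\log\mathcal T\le O(N)$.*

Part (ii) is the new statement. Parts (i) and (iii) adapt arguments of [11] and [14], and are included for comparison. For $\Delta=N-1$ and $T>\tau_D$, the worst-case value of $\log\mathcal T$ is as follows.

| Graphs | Bounded weights (A2′) | Integral weights (A2) |
|---|---|---|
| UQSC | $\bar aTN^2/2+O(N)$ | $\Theta(N^2)$ |
| USC | $\bar aTN^2/8+O(N)$ | $\Theta(N^2)$ |
| Bidirectional USC | $O(N)$ | $\Theta(N^2)$ |

## 4 Convergence: Directed Graphs

### 4.1 Key Lemmas

The first lemma says that a lower bound valid outside a set $U$ decays at a rate controlled by the size of $U$.

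**Lemma 2.** *Assume A2′. Let $y\ge0$ be a solution with $y_i(s)\ge\mu>0$ for all $i\notin U$, and let $r\ge\bar a\min\{|U|,\Delta\}$. Then*
$$y_i(t)\ge\mu e^{-r(t-s)},\qquad i\notin U,\ t\ge s.$$
*If an arc $(j,v)$ entering $U$ is present throughout $[s,t)$, then also*
$$y_v(t)\ge\big(1-e^{-\underline a(t-s)}\big)\mu e^{-r(t-s)}.$$

*Proof.* Let $m(t)=\mu e^{-r(t-s)}$. Take $z_i=m$ outside $U$ and $z_i=0$ on $U$. The neighbors of any node that lie in $U$ have total weight at most $r$, so $z$ is a lower barrier.

For the second claim, raise $z_v$ to $gm$, where $g=1-e^{-\underline a(t-s)}$. The inequalities outside $U$ remain valid, and
$$\sum_{k\in\mathcal N_v}a_{vk}(z_k-z_v)\ge\underline a(1-g)m-rgm=\dot z_v .$$
Lemma 1 applies. $\square$

We next build a structure in which this decay really occurs. In the constructions of this section all weights equal $\bar a$, and we choose the unit of time so that $\bar a=1$. This changes $\log\mathcal T$ by a constant. Let
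$$h=\max\{\tau_D,\,T-1/N\}<T,$$
and call $[sh,(s+1)h)$ *phase* $s$. Every window of length $T$ meets two consecutive phases.

A *ladder* on the nodes $1,\dots,n$, where $n<N$, is defined as follows.

- In phase $s$, the nodes $k-1$ and $k$ are *partners* whenever $k\equiv s\pmod2$ and $2\le k\le n+1$. Each node of the ladder listens to its partner, if it has one.
- If such a pair has $k\le n$, both of its nodes also listen to $1,\dots,d_k$, where $d_k=\min\{k-2,\Delta-1\}$.

The nodes of the ladder have no other neighbors, so they satisfy A3. The rest of the network is arbitrary.

A deviation that enters at node $n$ passes from one pair to the next at each switching. While it sits in the pair $\{k-1,k\}$, it is damped at a rate close to $d_k$.

**Lemma 3.** *If $x(0)\in[0,1]^N$ vanishes on the ladder, then*
$$x_1(t)\le(1+t)\exp\big(-TF_\Delta(n)+O(N)\big),\qquad t\ge0.$$
*The same holds if even and odd phases are interchanged.*

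*Proof.* Fix an integer $c_0\ge1$ such that $de^{-\tau_D(d-1)/2}\le c_0$ for all $d\ge0$. If $\Delta\le2c_0+1$ or $n\le2c_0+2$, then $F_\Delta(n)=O(N)$, and the claim follows from $x_1\le1$.

Otherwise, let $r_k=\max\{d_k-c_0,0\}$ for $2\le k\le n$, and let $r_1=r_{n+1}=0$. Define
$$q_{n+1}=1,\qquad q_{k-1}=q_ke^{-hr_k},\qquad\lambda=Nq_{2c_0+2}.$$
In phase $s$, for each $k\equiv s\pmod 2$ with $1\le k\le n+1$, give the ladder nodes in $\{k-1,k\}$ the barrier
$$z=\lambda t+p_k(t),\qquad p_k(t)=q_ke^{-r_k(t-sh)}\in[q_{k-1},q_k].$$
Give all nodes outside the ladder the barrier $\lambda t+1$.

Partners have equal barriers, so the arcs between them contribute nothing. In particular, the inequality of Lemma 1 holds for $k=1$ and $k=n+1$. For $2\le k\le n$, the remaining neighbors have barriers at most $\lambda t+q_{k-2}$. We therefore need $\lambda-r_kp_k\ge d_k(q_{k-2}-p_k)$, which follows from
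$$\lambda+(d_k-r_k)q_{k-1}\ge d_kq_{k-2}.\tag{2}$$

For $k\le2c_0+2$, inequality (2) holds by the choice of $\lambda$. For larger $k$ we have $d_k\ge2c_0+1$. Then $d_k-r_k=c_0$ and $r_{k-1}\ge d_k-1-c_0\ge(d_k-1)/2$. Hence
$$d_kq_{k-2}=d_ke^{-hr_{k-1}}q_{k-1}\le c_0q_{k-1},$$
and (2) holds again.

At the end of the phase, $p_k=q_{k-1}$. In the next phase, node $k-1$ starts from $q_{k-1}$ and node $k$ starts from $q_{k+1}$. No barrier jumps down, so Lemma 1 applies phase after phase, whichever parity comes first. It gives $x_1(t)\le\lambda t+q_2\le(1+t)\lambda$.

Finally, $d_k\ge\min\{k,\Delta\}-2$ and $T-h\le1/N$, so
$$\log\lambda^{-1}=h\sum_{k=2c_0+3}^n(d_k-c_0)-\log N\ge TF_\Delta(n)-O(N).\qquad\square$$

### 4.2 Proof of Theorem 1: Lower Bounds

For the UQSC case, take a ladder with $n=N-1$, and let node $N$ listen to nobody. Two consecutive phases contain the path $N\to N-1\to\dots\to1$, so the network is UQSC. Start with $x_N=1$ and all other states zero. Then $x_N\equiv1$.

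For the USC case, let $k-1$ and $k$ listen to each other in phase $s$ whenever $k\equiv s\pmod2$ and $2\le k\le N$. Two consecutive phases contain a bidirectional path through all nodes, so the network is USC. Put $n=\lfloor N/2\rfloor$. Add the arcs that make $1,\dots,n$ a ladder, and those that make $N,N-1,\dots,n+1$ a ladder in this reversed order. Start with state $0$ on the first ladder and $1$ on the second. Lemma 3 applies to $x$ on the first and to $1-x$ on the second.

In both cases,
$$\mathcal H(x(t))\ge x_N(t)-x_1(t)\ge1-2(1+t)e^{-TF_\Delta(n)+O(N)}.$$
Thus $\log(1+\mathcal T)\ge TF_\Delta(n)-O(N)$. Since $|\dot x_i|\le N$, we also have $\mathcal T\ge1/(4N)$, so $1+\mathcal T\le(4N+1)\mathcal T$. Both lower bounds follow, because $F_\Delta(N)-F_\Delta(N-1)\le N$. $\square$

### 4.3 Proof of Theorem 1: Upper Bounds

We return to the original unit of time. Within $\tau_D$ of any initial time, there is an instant after which the graph stays constant for at least $\tau_D$. Shift this instant to $0$. Unless consensus already holds, normalize so that $\min_ix_i(0)=0$ and $\max_ix_i(0)=1$.

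*Step 1: Tracked sets.* Let
$$y^1=x,\quad y^2=1-x,\quad U_1=\{i:x_i(0)<1/2\},\quad U_2=\mathcal V\setminus U_1.$$
Both sets are nonempty, and $y^\nu_i(0)\ge1/2$ for $i\notin U_\nu$. In the UQSC case we *track* both sets, as in the two-set argument of [11], and put $K=N-1$. In the USC case we track only a smaller one, and let $K\le\lfloor N/2\rfloor$ be its size.

We shall remove nodes from the tracked sets one at a time, stopping when a tracked set becomes empty. Until then, two facts hold.

- After $l-1$ removals, every tracked set has at most $K-l+1$ nodes.
- Every window of length $T$ contains an arc entering a tracked set. In the UQSC case, this is because a center lies outside one of the two disjoint sets.

*Step 2: Timing of the removals.* Here a *phase* is a maximal subinterval of $[0,\infty)$ on which the graph is constant. Cut each phase into *slots* with lengths in $[\tau_D/4,\tau_D/2]$. Each phase has at least two slots.

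Examine the slots in order. Call a slot *productive* if its graph has an arc $(j,v)$ entering a tracked set. In that case, remove one such node $v$ at the end of the slot. Let $t_l$ be the end of the $l$-th productive slot, and let $t_0=0$. We claim that
$$t_l\le(l+1)T.\tag{3}$$

Within a phase, the productive slots come first. The first phase with a productive slot starts before time $T$. Consider a phase that starts at $s$, has $p\ge1$ productive slots, and does not end the process. Let $s'$ be the start of the next phase with a productive slot.

- If $p=1$, the second slot of the phase is unproductive. So no arc enters the *updated* sets at any time in $[s,s')$, including the first slot. Hence $s'-s<T$.
- If $p\ge2$, then $s'-s<p\tau_D/2+T\le pT$.

If the $l$-th productive slot is the $i$-th of its phase, it follows that $t_l\le T+(l-i)T+i\tau_D/2$. This proves (3).

*Step 3: Contraction.* The process stops after some number $L\le K$ of removals. Put $r_l=\bar a\min\{K-l+1,\Delta\}$ for $l\le L$, and $r_{L+1}=0$. Let $g_0=1-e^{-a_*/4}$.

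Apply the first part of Lemma 2 with rate $r_l$ on each $[t_{l-1},t_l]$, and its second part on each productive slot. If $U_\nu$ is the set that becomes empty, induction gives
$$\min_iy^\nu_i(t_L)\ge\tfrac12g_0^L\exp\Big(-\sum_{l=1}^Lr_l(t_l-t_{l-1})\Big).$$
The $r_l$ are nonincreasing. Summation by parts and (3) yield
$$\sum_{l=1}^Lr_l(t_l-t_{l-1})=\sum_{l=1}^L(r_l-r_{l+1})t_l\le T\Big(r_1+\sum_{l=1}^Lr_l\Big)\le\bar aT\big(\Delta+F_\Delta(K)\big).$$
Also $t_L\le NT$. So over every interval of length $(N+1)T$, the quantity $\mathcal H$ is multiplied by at most $1-\xi$, where
$$\xi=\tfrac12g_0^Ne^{-\bar aT(\Delta+F_\Delta(K))}.$$
Therefore $\mathcal T\le(N+1)T\lceil1/\xi\rceil$, which gives both upper bounds. $\square$

**Remark 1.** The condition $T>\tau_D$ is needed. If $T\le\tau_D$, every phase contains a window, so every slot is productive. Using slots with lengths in $[\tau_D/(2N),\tau_D/N]$ then gives $\xi\ge\frac12(1-e^{-a_*/(2N)})^Ne^{-a^*N}$. Hence $\log\mathcal T\le N\log N+O(N)$ under A2′. The exponent $N^2$ appears as soon as $T$ exceeds $\tau_D$.

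### 4.4 Proof of Theorem 2

We use a rotating set of relay nodes, in the spirit of the rotating stars of [10, 16]. Take $\bar a=1$ and the phases of Section 4.1.

(i) The construction works for $N\ge6$. The nodes are a source $g$, a collector $o$, relays $v_0,\dots,v_{n-1}$ with $n=\lfloor N/2\rfloor-1$, and a set $R$ of $m=N-2-n$ further nodes. Relay indices are taken modulo $n$.

At all times, every node of $R$ listens to $o$, and every relay listens to all of $R$. In phase $s$, in addition, $v_s$ listens to $g$, and $o$ listens to $v_{s+1}$.

Phases $s-1$ and $s$ together contain the path $g\to v_s\to o$, so the network is UQSC. After $o$ is deleted from the joint graph, every path has at most two nodes. A simple path therefore has at most five nodes, and $d_0\le4$.

Start with $x_g=1$ and all other states zero. For a relay $v$, let $p_v=0$ until it first listens to $g$. From then on, let $p_v=1$ while it listens to $g$, and let $\dot p_v=-mp_v$ otherwise. Whenever $o$ listens to $v$, either $p_v=0$ or $p_v$ has decayed for at least $n-2$ phases. So at these times
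$$p_v\le\lambda:=e^{-m(n-2)h}.$$
Consequently, the functions
$$z_g=\lambda t+1,\qquad z_v=\lambda t+p_v,\qquad z_i=\lambda t\quad(i\in R\cup\{o\})$$
satisfy Lemma 1 in each phase with $S=\mathcal V\setminus\{g\}$, and they never jump down. Thus $x_o(t)\le\lambda t$, while $x_g\equiv1$. We obtain $\mathcal T\ge1/(2\lambda)$, and $m(n-2)h=TN^2/4-O(N)$.

(ii) Take two such networks, of sizes $\lfloor(N+1)/2\rfloor$ and $\lceil(N+1)/2\rceil$. Identify their sources, and let the common source $g$ listen to all relays. The result is USC. Deleting $g$ and the two collectors leaves only paths of at most two nodes. A simple path therefore has at most eleven nodes, and $d_0\le10$.

Start with state $0$ on the first copy without $g$, and state $1$ elsewhere. The barrier in (i) used only $x_g\le1$. So it applies to $x$ on the first copy and to $1-x$ on the second, with constants $\lambda_1$ and $\lambda_2$. Hence $\mathcal H(x(t))\ge1-(\lambda_1+\lambda_2)t$, where $\log\lambda_\nu^{-1}=TN^2/16-O(N)$. $\square$

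### 4.5 Proof of Theorem 3(i)

Let $\hat T=T+2\tau_D$ and $I=[s,s+\hat T]$. As in [1], A1 implies the following.

> $(*)$ Each arc of $\mathcal G([s+\tau_D,s+\tau_D+T))$ is present on a subinterval of $I$ of length $\tau_D$.

An interval of length $\tau_D$ sees at most two graphs. So the total weight of the arcs into any node has integral at most $B=2\Delta a^*\lceil\hat T/\tau_D\rceil$ over $I$.

Let $y\ge0$ be a solution with $y_i(s)\ge\mu$ outside $U$. Then $y_i\ge\mu e^{-B}$ on $I$ for $i\notin U$. If an arc $(j,v)$ as in $(*)$ enters $U$, variation of constants gives $y_v(s+\hat T)\ge a_*e^{-2B}\mu$.

Track the two sets of Step 1 in Section 4.3, and remove one node in each interval of length $\hat T$. After at most $N-1$ intervals, $\mathcal H$ has been multiplied by at most
$$1-\tfrac12\big(\min\{1,a_*\}e^{-2B}\big)^{N-1}.$$
Since $B=O(\Delta)$, the claim follows. $\square$

## 5 Convergence: Bidirectional Graphs

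Under A2, the two directions of an edge can act at different moments. We use this freedom to make a group of $2M$ nodes adopt the value of two of its members, within one period and up to an error $e^{-\Omega(M)}$. Such groups then slide along a line, so that each position contributes one factor $e^{-\Omega(M)}$.

### 5.1 Graphs and Time-axis Partition

Put
$$\theta=e^{-a^*},\quad\rho=2\theta-\theta^2\in(\theta,1),\quad n=\Big\lfloor\frac{N-1}4\Big\rfloor,\quad M=\Big\lfloor\frac\Delta8\Big\rfloor,\quad\eta=M\rho^{M-1}.$$
Then $2M\le n$. Take $\Delta_0$ so large that $\Delta\ge\Delta_0$ implies $M\ge3$ and $2\eta\le\rho^{M/2}\le1/2$.

**Graphs.** There are two identical *wings*. Each has nodes $(k,+)$ and $(k,-)$ at the *positions* $k=1,\dots,n$. Between one and four nodes remain. One of them, the *hub*, is permanently joined to the other remaining nodes and to the four nodes at position $n$.

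Phase $s$ is now $[s\tau_D,(s+1)\tau_D)$. Its *bases* are the integers $b\equiv-s\pmod M$. Its *blocks* are the intervals of positions $[b,b+M-1]$, where $b$ is a base. In phase $s$, each wing has the following edges, whenever both ends exist:

- (a) between $(k,\pm)$ and $(k+1,\mp)$, if $k$ is not a base;
- (b) between $(j,\pm)$ and $(k,\pm)$, if $j\ne k$ lie in the same block;
- (c) between $(b,\pm)$ and $(k,\mp)$, if $b$ is a base and $b+2\le k\le b+M-1$.

Each node at a position $k<n$ has an edge to position $k+1$, of type (a) or (b). So the graph is always connected. All degrees are at most $\max\{2M,7\}\le\Delta$.

**Weights.** Divide the period $\tau_D$ into $N(N-1)$ equal subintervals, one for each ordered pair $(i,j)$. Let $a_{ij}$ be constant on its own subinterval, with integral $a^*$. For now, let it vanish elsewhere. Positivity is restored in Section 5.2.

If the edge between $i$ and $j$ is present, this subinterval performs the update
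$$x_i\leftarrow\theta x_i+(1-\theta)x_j,$$
and we say that $i$ *reads* $j$. If the edge is absent, nothing happens.

Call two nodes at different positions of one wing a *regular pair*, unless they have the form $(k,\pm),(k+1,\mp)$. The edges that join regular pairs are exactly those of types (b) and (c). The subintervals are ordered in three stages.

- **Stage I.** All ordered pairs that are not regular, in any fixed order.
- **Stage II.** For $k=1,\dots,n$, each node at position $k$ reads its regular partners at lower positions. It first reads those of its own sign, in increasing order of position, and then those of the opposite sign.
- **Stage III.** For $k=n,\dots,1$, each node at position $k$ reads its regular partners at higher positions, in any fixed order.

This order is the same in every phase. So each weight is $\tau_D$-periodic and has integral $a^*$ over every interval of length $\tau_D$. During Stages II and III, every effective reading stays within one block of one wing.

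**Lemma 4.** *Consider a block $[b,b+M-1]\subseteq[1,n]$ in one wing, and let $\beta>0$. Suppose that, at the start of Stage II, both states at position $b$ are at most $\alpha$, and all states of the block are at most $\alpha+\beta$. Then, at the end of Stage III, all states of the block are at most $\alpha+\eta\beta$.*

*Proof.* By monotonicity and affine invariance, we may assume that the states are $0$ at position $b$ and $1$ elsewhere in the block. Stage II treats the two signs alike. For a node at position $b+k$, let $u_k$ be its state after its same-sign readings, and let $y_k$ be its state at the end of Stage II.

We have $y_0=0$ and $y_1=u_1=\theta$. For $k\ge2$, the only effective opposite-sign reading is along an edge of type (c), so $y_k=\theta u_k$. The node at $b+k+1$ makes the same same-sign readings as the node at $b+k$, and then reads that node. Hence
$$u_{k+1}=\theta u_k+(1-\theta)y_k,\qquad k\ge1.$$
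This gives $u_2=\theta$, and $u_{k+1}=\rho u_k$ for $k\ge2$. Therefore $y_k\le\rho^k$ for all $k$.

In Stage III, a node at $b+k$ makes at least $M-1-k$ readings. All of them are of higher nodes, which have already finished. Let $m_k$ be the largest final state at the positions $b+k,\dots,b+M-1$, and let $m_M=0$. Then
$$m_k\le\theta^{M-1-k}\rho^k+m_{k+1}\le\rho^{M-1}+m_{k+1}.$$
So $m_0\le M\rho^{M-1}=\eta$. $\square$

### 5.2 Proof of Theorem 3(ii)

For $b\in\mathbb Z$, put $q_b=(2\eta)^{\,n-M+1-b}$. This sequence is increasing, and $q_b\ge1$ for $b\ge n-M+1$.

*Claim.* Suppose that $x(0)\in[0,1]^N$ vanishes on a wing. Then, at time $(s+1)\tau_D$, every node of that wing whose block in phase $s$ has base $b$ satisfies
$$x_i\le(s+1)q_1+q_b.\tag{4}$$

Define blocks for $s=-1$ by the same rule. For this $s$, the claim is trivial. Assume it for $s-1$, and consider phase $s$.

*Step 1: Stage I preserves the old bounds.* If $k$ is not a base of phase $s$, then $k+1$ is not a base of phase $s-1$. So every edge of type (a) joins two nodes of the same old block, which have the same bound. The hub affects only position $n$, whose bound is at least $1$.

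*Step 2: Stages II and III give the new bounds.* Consider a block of phase $s$ with base $b$. Position $b$ has the old bound $sq_1+q_{b+1-M}$. The other positions have the old bound $sq_1+q_{b+1}$. There are three cases.

- If $b\ge n-M+1$, then (4) is trivial.
- If $b\le0$, all states of the block are at most $(s+1)q_1$. Readings within the block preserve this bound.
- If $1\le b\le n-M$, Lemma 4 bounds the final states by
$$sq_1+q_{b+1-M}+\eta q_{b+1}=sq_1+\big((2\eta)^{M-1}+\tfrac12\big)q_b\le sq_1+q_b.$$

This proves the claim. In particular, the states at position $1$ are at most $(s+1)q_1$ at time $s\tau_D$.

*Step 3: Conclusion.* Start with state $0$ on one wing and $1$ elsewhere. Apply the claim to $x$ on the first wing and to $1-x$ on the second. For $s_*=\lfloor1/(8q_1)\rfloor-1$, we get
$$\mathcal H(x(s_*\tau_D))\ge1-2(s_*+1)q_1\ge3/4.$$
Moreover, $q_1=(2\eta)^{n-M}\le\rho^{Mn/4}$. So $\log(s_*\tau_D)\ge cN\Delta$ for a constant $c>0$, once $\Delta_0$ is large enough.

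Finally, replace each $a_{ij}$ by $(1-\delta)a_{ij}+\delta\bar a$ with $0<\delta<1$. The new weights are positive and periodic, and their integrals are unchanged. By continuous dependence on a finite interval, $\mathcal H(x(s_*\tau_D))>1/2$ for small $\delta$. Hence $\mathcal T\ge s_*\tau_D$. $\square$

**Remark 2.** In this network, each phase is one connected period in the sense of [1, Section 5]. So the bound of $\exp(O(N^2))$ periods given there for unrestricted $d_0$ has the right order in the exponent. The example uses the full freedom of A2: its pulses have height of order $N^2$, and the weights are very small between pulses. If each weight is replaced by its mean, part (iii) applies to the same graphs.

### 5.3 Proof of Theorem 3(iii)

We use the weighted sum of ordered states introduced by Hendrickx and Tsitsiklis [14]. Normalize the initial state to have minimum $0$ and maximum $1$. Order the states as $x_{(1)}\le\dots\le x_{(N)}$, and put
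$$\kappa=\frac{\underline a}{2\bar a},\qquad W=\sum_{k=1}^N\kappa^kx_{(k)}\in[0,1],\qquad D(t)=\sum_{\{i,j\}\text{ present at }t}|x_i-x_j|.$$
For almost every $t$, we have $\dot x_{(k)}=\dot x_i$ whenever $x_{(k)}=x_i$. An edge between ranks $k<l$ therefore contributes at least $(\kappa^k\underline a-\kappa^l\bar a)(x_{(l)}-x_{(k)})$ to $\dot W$. Hence $\dot W\ge\frac12\underline a\kappa^ND$, and the total integral of $D$ is at most $2\kappa^{-N}/\underline a$.

Let $I$ be an interval of length $\hat T$. During $I$, each state moves by at most $\bar a\int_ID$. By $(*)$, there is a spanning tree each of whose edges is present for time $\tau_D$ in $I$. Across each such edge, the difference of states is at most $\tau_D^{-1}\int_ID$ at some instant. So, at the end of $I$,
$$\mathcal H\le N(\tau_D^{-1}+2\bar a)\int_ID.$$
The right side is at most $1/2$ for one of the first $O(N\kappa^{-N})$ consecutive intervals. Thus $\mathcal T=O(N\kappa^{-N})$. $\square$

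## 6 Application: Disturbance Gain and Convergence Time

Robust consensus in the sense of [1] is an inequality
$$\mathcal H(x(t))\le\beta\big(\mathcal H(x(s)),t-s\big)+\gamma(\|w\|_\infty),$$
with $\beta$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal K$. By linearity, any such $\gamma$ satisfies $\gamma(r)\ge\Gamma r$. The next result shows that the half-life determines the gain up to a factor of four.

**Proposition 1.** *Every network with finite half-life satisfies*
$$\mathcal T\le\Gamma\le4\mathcal T,\qquad\mathcal T(\epsilon)\le\mathcal T\lceil\log_2\epsilon^{-1}\rceil\quad(0<\epsilon<1).$$
*If the network has period $P$ and $\mathcal T\ge2NP$, then also*
$$\mathcal T(\epsilon)\ge\frac{\mathcal T\log\epsilon^{-1}}{4N\log(3N)},\qquad0<\epsilon\le1/2.$$

*Proof.* The function $\mathcal H$ is a seminorm, and $\mathcal H(w)\le2|w|$. Variation of constants gives
$$\mathcal H(x(t))\le2^{-\lfloor(t-s)/\mathcal T\rfloor}\mathcal H(x(s))+4\mathcal T\|w\|_\infty.$$
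This proves both upper bounds.

For $t<\mathcal T$, there are a time $s$ and a noise-free solution $y$ on $[s,\infty)$ with $|y|\le1$ and $\mathcal H(y(s+t))>1$. With $w=y$ and $x(s)=0$, the solution of (1) is $x(u)=(u-s)y(u)$. Hence $\Gamma\ge t$, and so $\Gamma\ge\mathcal T$.

Now let the network be periodic. Let $A$ be the map induced by $\Phi(P,0)$ on $\mathbb R^N/\mathbb R\mathbf 1$ with the norm $\mathcal H$, so that $\|A\|\le1$. Let $r$ be its spectral radius, and put $\ell=\lfloor\mathcal T/(NP)\rfloor\ge2$.

We have $\|A^{\ell(N-1)}\|>1/2$, since otherwise $\mathcal T\le(\ell(N-1)+1)P<\mathcal T$. The Cayley–Hamilton theorem for $A^\ell$ gives
$$\tfrac12<\|A^{\ell(N-1)}\|\le(1+r^\ell)^{N-1}-1\le e^{Nr^\ell}-1.$$
Thus $r^\ell\ge1/(3N)$. For $k=\lceil\mathcal T(\epsilon)/P\rceil$ we have $r^k\le\|A^k\|\le\epsilon$, so $k\ge\ell\log\epsilon^{-1}/\log(3N)$. The claim follows from $\ell P\ge\mathcal T/(2N)$ and $kP\le2\mathcal T(\epsilon)$. $\square$

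Theorems 1–3 therefore hold unchanged with $\Gamma$ in place of $\mathcal T$. All our examples have period $O(N^2)$, so they satisfy $\mathcal T\ge2NP$ once $\Delta$ exceeds a constant. For such $\Delta$, the theorems also hold with $\mathcal T(\epsilon)/\log\epsilon^{-1}$ in place of $\mathcal T$, uniformly in $0<\epsilon\le1/2$.

## 7 Conclusions

For bounded weights and a connectivity window longer than the dwell time, we determined the worst-case half-life and disturbance gain up to a factor $e^{O(N)}$. Strong connectivity divides the leading exponent by four when degrees are unrestricted, and by two when $1\ll\Delta\ll N$. Short paths do not prevent an exponent of order $N^2$. Under the integral weights rule, neither does a bidirectional graph that is connected at every instant.

Under the integral rule, we found only the order of the exponent. Its leading constant remains open, as does the question of whether that constant still separates USC from UQSC networks.
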